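# Quasi-optimality in $H^1$ of the $L^2$ proper orthogonal decomposition for symmetric elliptic systems with a reaction parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

A proper orthogonal decomposition (POD) can be computed in the pivot space $H$ or in the energy space $V$ of an elliptic problem. For the symmetric coercive problem $(A+\mu)u=f$ with a scalar parameter and a fixed load, we prove that the basis computed in $H$ is quasi-optimal in $V$. If $\mu\in[\mu_a,\mu_b]$ with $\mu_a>0$, its mean square projection error in $V$ is at most $(\mu_a+\mu_b)^2/(4\mu_a\mu_b)$ times that of the best space of the same dimension. This factor is valid for all operators, loads, ranks and snapshot weights, and in this generality it is sharp for every rank. The Galerkin error is quasi-optimal on every compact interval of coercivity. If the embedding is compact and there are infinitely many POD modes, the loss factor tends to one as the rank grows.

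**Keywords:** proper orthogonal decomposition, elliptic equations, quasi-optimality, Sylvester equation, Kantorovich inequality.

**2020 Mathematics Subject Classification:** 65N15, 35J25, 15A45.

## 1. Introduction

A POD basis minimizes the mean square projection error of a family of snapshots in the norm that is used to compute it. For elliptic problems one often takes the norm of $H=L^2(\Omega)$, although the Galerkin error is governed by the norm of $V\subset H^1(\Omega)$. These norms are not equivalent, so the optimality property says nothing about the error of interest.

Kahlbacher and Volkwein [6] analyzed POD for the form $\langle\cdot,\cdot\rangle_V+\mu\langle\cdot,\cdot\rangle_H$. For the basis computed in $V$ they bounded the Galerkin error by the sum of the neglected eigenvalues. For the basis computed in $H$ their Remark 4.2 gives a bound that involves the norm of the reduced stiffness matrix. Here we ask whether this basis is actually worse: *how much accuracy in $V$ is lost by computing the POD in $H$?*

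We show that the loss is bounded by a constant. For a positive parameter interval, the projection error is at most the Kantorovich constant of the interval times the first neglected eigenvalue of the POD in $V$ (Theorem 5.1). This constant cannot be reduced (Proposition 6.1). For any interval of coercivity we obtain a corresponding estimate for the Galerkin error, together with a two-sided estimator that uses only the POD in $H$ (Theorem 5.2). If there are infinitely many modes, the Galerkin errors of the two bases are asymptotically equal (Theorem 5.4).

The results concern the linear symmetric problem with one parameter and a fixed load. The error is averaged with the same weights that define the POD. Convection terms and semi-linear equations are not covered, and the estimates fail already for a load that is affine in $\mu$ (Example 6.3).

We briefly review related work. Stiffness matrices entered the POD error analysis through the inverse inequality in [8]. Singler [12] replaced it by exact formulas for the projection errors in a second norm, which were extended in [10]. These formulas, and the notions of optimality in [7], refer to a given POD space. They do not compare it with other spaces of the same dimension. Recent a priori estimates for one-parameter elliptic problems [3] use the POD in the energy inner product. To our knowledge, a comparison of the two POD spaces that is uniform in the operator and the rank is new.

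Our proofs use a Sylvester equation with a right-hand side of rank one. Such equations are known to force geometric decay of singular values [1]. Their invariance under truncation and under Schur complements is familiar from balanced model reduction [9, 11] and from structured Gaussian elimination [2]. The new ingredients are the trace inequalities in Lemma 4.2 and Proposition 4.3.

Sections 2 and 3 describe the elliptic problem and the two POD bases. The matrix inequalities are proved in Section 4 and applied in Section 5. Section 6 contains the examples.

## 2. The parameter dependent elliptic problem

We work with real separable Hilbert spaces $V\subset H$, possibly of finite dimension. The embedding is dense and compact, with

$$\|\varphi\|_H\le c_V\|\varphi\|_V\quad\text{for all }\varphi\in V.$$

Set $a(\varphi,\phi;\mu)=\langle\varphi,\phi\rangle_V+\mu\langle\varphi,\phi\rangle_H$. The parameter ranges over $\mathcal I=[\mu_a,\mu_b]$, where $\mu_a<\mu_b$, and throughout we assume that

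$$1+c_V^2\mu_a>0. \tag{1}$$

Fix $f\in V'$. By the Lax–Milgram lemma the problem

$$a(u(\mu),\varphi;\mu)=\langle f,\varphi\rangle_{V',V}\quad\text{for all }\varphi\in V \tag{2}$$

is uniquely solvable, and $u:\mathcal I\to V$ is continuous.

Intervals that are not positive will be treated by a shift. Fix $\nu\le0$ with $-c_V^{-2}<\nu<\mu_a$; if $\mu_a>0$, one may take $\nu=0$. Let $V_\nu$ be the space $V$ with the inner product $a(\cdot,\cdot;\nu)$ and the norm $\|\cdot\|_\nu$. With $\eta=1+c_V^2\nu>0$ we have

$$\eta\,\|\varphi\|_V^2\le\|\varphi\|_\nu^2\le\|\varphi\|_V^2 . \tag{3}$$

Then (2) is a problem of the same form for the pair $(V_\nu,H)$. Its parameter $\mu-\nu$ lies in the positive interval $[\beta_a,\beta_b]=[\mu_a-\nu,\mu_b-\nu]$.

## 3. The POD Galerkin method in two topologies

### 3.1. The POD bases

Let $\omega$ be a finite positive Borel measure on $\mathcal I$. The Lebesgue measure gives the continuous POD. The measure $\sum_j\alpha_j\delta_{\mu_j}$ gives the discrete POD with snapshots $u(\mu_j)$ and weights $\alpha_j$. Define

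$$\mathcal C\varphi=\int_{\mathcal I}\varphi(\mu)u(\mu)\,\mathrm d\omega\quad\text{for }\varphi\in L^2(\omega),$$

and let $d\le\infty$ be the rank of $\mathcal C$.

For $X\in\{H,V,V_\nu\}$ the operator $\mathcal C:L^2(\omega)\to X$ is Hilbert–Schmidt. Its singular value decomposition provides $d$ positive numbers $\lambda_1^X\ge\lambda_2^X\ge\dots$ and orthonormal systems $\{v_i^X\}\subset L^2(\omega)$ and $\{\psi_i^X\}\subset X$ such that

$$\mathcal Cv_i^X=\sqrt{\lambda_i^X}\,\psi_i^X,\qquad \langle u(\cdot),\psi_i^X\rangle_X=\sqrt{\lambda_i^X}\,v_i^X. \tag{4}$$

In particular $\psi_i^X\in V$. The $v_i^X$ form an orthonormal basis of $(\ker\mathcal C)^\perp$. Hence, for each choice of $X$,

$$u=\sum_{i}\sqrt{\lambda_i^X}\,v_i^X\psi_i^X\quad\text{in }L^2(\omega;V). \tag{5}$$

We write $W_X^\ell=\operatorname{span}\{\psi_1^X,\dots,\psi_\ell^X\}$. For a finite-dimensional space $W\subset V$ we put

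$$\mathfrak J_X(W)=\int_{\mathcal I}\operatorname{dist}_X(u(\mu),W)^2\,\mathrm d\omega .$$

The optimality property of POD reads

$$\min_{\dim W=\ell}\mathfrak J_X(W)=\mathfrak J_X(W_X^\ell)=\sum_{i>\ell}\lambda_i^X. \tag{6}$$

Applying the $V$-orthogonal projection to (5) gives the formula of [12],

$$\mathfrak J_V(W_H^\ell)=\sum_{i>\ell}\lambda_i^H\operatorname{dist}_V(\psi_i^H,W_H^\ell)^2 . \tag{7}$$

The same formula holds with $H$ and $V$ interchanged.

Let $S_k$ be the stiffness matrix with the entries $\langle\psi_i^H,\psi_j^H\rangle_V$, $1\le i,j\le k$. The first term in (7) is

$$\tau_{\ell+1}:=\lambda_{\ell+1}^H\operatorname{dist}_V(\psi_{\ell+1}^H,W_H^\ell)^2=\lambda_{\ell+1}^H\,\frac{\det S_{\ell+1}}{\det S_\ell}. \tag{8}$$

### 3.2. The Galerkin scheme

For $X\in\{H,V\}$ let $u_X^\ell(\mu)\in W_X^\ell$ solve

$$a(u_X^\ell(\mu),\psi;\mu)=\langle f,\psi\rangle_{V',V}\quad\text{for all }\psi\in W_X^\ell .$$

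Both errors are measured in $V$:

$$e_X(\ell)=\int_{\mathcal I}\|u(\mu)-u_X^\ell(\mu)\|_V^2\,\mathrm d\omega .$$

From (6)–(8) we get the lower bounds

$$e_H(\ell)\ge\mathfrak J_V(W_H^\ell)\ge\max\Big\{\tau_{\ell+1},\ \sum_{i>\ell}\lambda_i^V\Big\},\qquad e_V(\ell)\ge\sum_{i>\ell}\lambda_i^V. \tag{9}$$

## 4. Trace inequalities for a Sylvester equation

In this section all matrices are real, $|\cdot|$ is the Euclidean norm, and $e_k$ is the $k$-th unit vector. For a symmetric positive definite matrix $B\in\mathbb R^{N\times N}$ we denote by $B_k$ its leading $k\times k$ block. By $B^{(k)}$ we denote the Schur complement of $B_{k-1}$ in $B$, which is indexed by $k,\dots,N$.

We recall from [5] that $(B^{(k)})^{-1}$ is the trailing block of $B^{-1}$ and that

$$y^TB^{(k)}y=\min_{z\in\mathbb R^{k-1}}\begin{pmatrix}z\\y\end{pmatrix}^{T}B\begin{pmatrix}z\\y\end{pmatrix}. \tag{10}$$

We call a triple $(S,M,\Sigma)$ of $N\times N$ matrices *admissible* if $S$ and $M$ are symmetric positive definite, $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_N)$ with all $\sigma_i>0$, and

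$$\operatorname{rank}(S\Sigma+\Sigma M)\le1 .$$

**Lemma 4.1.** *If $(S,M,\Sigma)$ is admissible, then so are*

(a) *the triples of principal submatrices with a common index set;*

(b) *$(S^{-1},M^{-1},\Sigma)$ and $(S,M,\Sigma^{-1})$;*

(c) *$(S^{(k)},M^{(k)},\Sigma^{(k)})$ for $1\le k\le N$;*

(d) *$(S-D,M+D,\Sigma)$, where $D\ge0$ is diagonal and $S-D$ is positive definite.*

**Proof.** Let $R=S\Sigma+\Sigma M$. Since $\Sigma$ is diagonal, $R$ is replaced by a principal submatrix in (a) and is unchanged in (d). Part (b) follows from

$$S^{-1}RM^{-1}=S^{-1}\Sigma+\Sigma M^{-1},\qquad \Sigma^{-1}R^T\Sigma^{-1}=S\Sigma^{-1}+\Sigma^{-1}M.$$

For (c), invert $S$ and $M$, pass to the trailing blocks, and invert again. ∎

The next proof uses Chebyshev's inequality. For positive weights $w_j$ and similarly ordered numbers $\xi_j,\zeta_j$, it states that

$$\Big(\sum_jw_j\Big)\Big(\sum_jw_j\xi_j\zeta_j\Big)\ge\Big(\sum_jw_j\xi_j\Big)\Big(\sum_jw_j\zeta_j\Big). \tag{11}$$

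**Lemma 4.2.** *Let $(S,M,\Sigma)$ be admissible and let $\sigma_k=\max_i\sigma_i$. Then*

$$\operatorname{tr}(\Sigma S\Sigma)\le\sigma_k^2\,S_{kk}\,\frac{|Me_k|^2}{M_{kk}^2}.$$

**Proof.** Write $S=UTU^T$ and $M=QLQ^T$ with orthogonal $U,Q$ and with $T=\operatorname{diag}(t_i)$, $L=\operatorname{diag}(m_j)$. The matrix $Y=U^T\Sigma Q$ satisfies $TY+YL=pq^T$ for some vectors $p,q$, that is,

$$Y_{ij}=\frac{p_iq_j}{t_i+m_j}.$$

As $Y$ is invertible, no entry of $p$ or $q$ vanishes. After changing the signs of some columns of $U$ and $Q$, we may assume that all these entries are positive.

The largest singular value of $Y$ is $\sigma=\sigma_k$. By Perron's theorem for $Y^TY$, the singular vectors $v=\pm Q^Te_k$ and $z=\pm U^Te_k$ have positive entries for a suitable common sign. They satisfy

$$\sigma v_j=q_j\sum_i\frac{p_iz_i}{t_i+m_j},\qquad \sigma z_i=p_i\sum_j\frac{q_jv_j}{t_i+m_j}. \tag{12}$$

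Put $F=Y^TTY=Q^T\Sigma S\Sigma Q$. Then

$$\operatorname{tr}F=\operatorname{tr}(\Sigma S\Sigma),\quad v^TFv=\sigma^2S_{kk},\quad v^TLv=M_{kk},\quad |Lv|=|Me_k|. \tag{13}$$

We claim that

$$(v^TLv)\operatorname{tr}F\le v^TLFv. \tag{14}$$

With $h=Y^Tp$ we have $F=hq^T-Y^TYL$. Therefore

$$v^TLFv-(v^TLv)\operatorname{tr}F=\Big[(q^Tv)(v^TLh)-(v^TLv)(q^Th)\Big]+\Big[(v^TLv)\operatorname{tr}(YLY^T)-|YLv|^2\Big].$$

The second bracket is non-negative, because $YLv=(YL^{1/2})(L^{1/2}v)$ and the Frobenius norm dominates the spectral norm.

The first bracket is the difference of the two sides of (11) for

$$w_j=q_jv_j,\qquad \xi_j=\frac{m_jv_j}{q_j},\qquad \zeta_j=\frac{h_j}{v_j}.$$

It thus suffices to show that $\xi_j$ and $\zeta_j$ are non-decreasing functions of $m_j$. For $\xi_j$ this follows from the first formula in (12), since $m\mapsto m/(t_i+m)$ increases. Moreover, $\zeta_j=\sigma g(m_j)$, where

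$$g(m)=\frac{\sum_i\tilde w_i(m)\,r_i}{\sum_i\tilde w_i(m)},\qquad \tilde w_i(m)=\frac{p_iz_i}{t_i+m},\qquad r_i=\frac{p_i}{z_i}.$$

By the second formula in (12), $r_i$ is an increasing function of $t_i$. For $0<m<m'$ the same is true of

$$\frac{\tilde w_i(m')}{\tilde w_i(m)}=\frac{t_i+m}{t_i+m'}.$$

Applying (11) to these two sequences with the weights $\tilde w_i(m)$ yields $g(m')\ge g(m)$. This proves (14).

Finally, the Cauchy–Schwarz inequality for the positive definite matrix $F$ gives

$$v^TLFv\le(v^TLFLv)^{1/2}(v^TFv)^{1/2}\le|Lv|\,(\operatorname{tr}F)^{1/2}(v^TFv)^{1/2}.$$

Combining this with (14) and (13) completes the proof. ∎

We now apply Lemma 4.2 twice, once to the indices $i\ge k$ and once to the indices $i\le k$.

**Proposition 4.3.** *Let $(S,M,\Sigma)$ be admissible with $\sigma_1\ge\dots\ge\sigma_N$, let $G=\Sigma S\Sigma$, and let $1\le k\le N$. Denote by $x\in\mathbb R^N$ the unique vector with*

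$$(Mx)_i=0\ \text{ for }i<k,\qquad x_k=1,\qquad x_i=0\ \text{ for }i>k. \tag{15}$$

*Then*

$$\operatorname{tr}G^{(k)}\cdot\operatorname{tr}G_k^{-1}\le\frac{|x|^2\,|Mx|^2}{(x^TMx)^2}. \tag{16}$$

*If the spectrum of $M$ lies in $[m_a,m_b]\subset(0,\infty)$, the right-hand side is at most*

$$K(m_a,m_b)=\frac{(m_a+m_b)^2}{4m_am_b}.$$

**Proof.** Let $s$ be the first diagonal entry of $S^{(k)}$, so that $(S_k^{-1})_{kk}=1/s$. Put $m=(Mx)_k=x^TMx$.

The triple $(S^{(k)},M^{(k)},\Sigma^{(k)})$ is admissible, and $\sigma_k$ is the largest entry of $\Sigma^{(k)}$. The first column of $M^{(k)}$ is $((Mx)_i)_{i\ge k}$, and $G^{(k)}=\Sigma^{(k)}S^{(k)}\Sigma^{(k)}$. Lemma 4.2 gives

$$\operatorname{tr}G^{(k)}\le\sigma_k^2\,s\,\frac{|Mx|^2}{m^2}.$$

The triple $(S_k^{-1},M_k^{-1},\Sigma_k^{-1})$ is admissible as well, and $1/\sigma_k$ is the largest entry of $\Sigma_k^{-1}$. The last column of $M_k^{-1}$ is $(x_i/m)_{i\le k}$. Lemma 4.2 now gives

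$$\operatorname{tr}G_k^{-1}\le\frac{|x|^2}{\sigma_k^2\,s}.$$

The product of the two estimates is (16). The last assertion is the Kantorovich inequality [5],

$$(y^TMy)(y^TM^{-1}y)\le K(m_a,m_b)\,|y|^4,$$

applied to $y=M^{1/2}x$. ∎

## 5. Error estimates for the POD in the $H$-topology

### 5.1. The projection error

Assume first that $\mu_a>0$. Let $k=\ell+1\le N\le d$ with $N$ finite. We abbreviate $\psi_i=\psi_i^H$, $v_i=v_i^H$ and $\sigma_i=\sqrt{\lambda_i^H}$. Define $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_N)$ and

$$S_{ij}=\langle\psi_i,\psi_j\rangle_V,\qquad M_{ij}=\int_{\mathcal I}\mu\,v_iv_j\,\mathrm d\omega,\qquad 1\le i,j\le N. \tag{17}$$

The matrix $S$ is positive definite, and the spectrum of $M$ lies in $\mathcal I$. Test (2) with $\psi_i$, multiply by $v_j(\mu)$ and integrate. By (4) the result is

$$S_{ij}\sigma_j+\sigma_iM_{ij}=\langle f,\psi_i\rangle_{V',V}\int_{\mathcal I}v_j\,\mathrm d\omega .$$

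Thus $(S,M,\Sigma)$ is admissible.

The matrix $G=\Sigma S\Sigma$ has the entries $\langle\mathcal Cv_i,\mathcal Cv_j\rangle_V$. By (10), the diagonal entries of $G^{(k)}$ are $\lambda_i^H\operatorname{dist}_V(\psi_i,W_H^\ell)^2$ for $k\le i\le N$. Hence (7) shows that

$$\operatorname{tr}G^{(k)}\nearrow\mathfrak J_V(W_H^\ell)\quad\text{as }N\nearrow d. \tag{18}$$

The matrix $G_k$ represents the quadratic form $\|\mathcal C\varphi\|_V^2$ in an orthonormal basis of a $k$-dimensional subspace of $L^2(\omega)$. By the Courant–Fischer principle, its smallest eigenvalue is at most $\lambda_k^V$. In addition, $(G_k^{-1})_{kk}=1/\tau_k$ by (8). Consequently,

$$\frac1{\operatorname{tr}G_k^{-1}}\le\min\{\lambda_k^V,\tau_k\}. \tag{19}$$

Proposition 4.3 together with (18) and (19) bounds $\mathfrak J_V(W_H^\ell)$ by $K(\mu_a,\mu_b)\min\{\lambda_k^V,\tau_k\}$.

The roles of the two spaces can be exchanged. Take $\psi_i=\psi_i^V$, $v_i=v_i^V$ and $\sigma_i=\sqrt{\lambda_i^V}$, and replace (17) by

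$$S_{ij}=\langle\psi_i,\psi_j\rangle_H,\qquad M_{ij}=\int_{\mathcal I}\mu^{-1}v_iv_j\,\mathrm d\omega .$$

Testing (2) with $\psi_i$ and integrating against $v_j(\mu)/\mu$ shows that this triple is admissible too. Since $K(1/\mu_b,1/\mu_a)=K(\mu_a,\mu_b)$, the same argument applies with the same constant. We have obtained our main result.

**Theorem 5.1.** *Let $\mu_a>0$. For every $f\in V'$, every snapshot measure $\omega$ and all $1\le\ell<d$,*

$$\mathfrak J_V(W_H^\ell)\le\frac{(\mu_a+\mu_b)^2}{4\mu_a\mu_b}\,\min\{\lambda_{\ell+1}^V,\tau_{\ell+1}\} \tag{20}$$

*and*

$$\mathfrak J_H(W_V^\ell)\le\frac{(\mu_a+\mu_b)^2}{4\mu_a\mu_b}\,\lambda_{\ell+1}^H .$$

By (6), each of the two POD spaces is therefore optimal in the other norm up to the factor $K(\mu_a,\mu_b)$. For $\mathcal I=[1,2]$, for instance, this factor is $9/8$.

### 5.2. The Galerkin error

We return to the general assumption (1). Replacing $V$ by $V_\nu$ does not change the POD in $H$. By (3), it does not increase $\lambda_{\ell+1}^V$ or $\tau_{\ell+1}$. Thus (20), applied to the pair $(V_\nu,H)$, gives

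$$\mathfrak J_{V_\nu}(W_H^\ell)\le K(\beta_a,\beta_b)\min\{\lambda_{\ell+1}^V,\tau_{\ell+1}\}. \tag{21}$$

For $X\in\{H,V\}$ let $\mathcal P^\ell$ be the $V_\nu$-orthogonal projection onto $W_X^\ell$. We split the error as

$$u-u_X^\ell=\varrho+\vartheta,\qquad \varrho=u-\mathcal P^\ell u,\qquad\vartheta=\mathcal P^\ell u-u_X^\ell .$$

The Galerkin solution is the best approximation with respect to $a(\cdot,\cdot;\mu)$, and $0<\mu-\nu\le\beta_b$. Therefore

$$\|\varrho\|_\nu^2+\|\vartheta\|_\nu^2=\|u-u_X^\ell\|_\nu^2\le a(\varrho,\varrho;\mu)\le\|\varrho\|_\nu^2+\beta_b\|\varrho\|_H^2 . \tag{22}$$

We have $\|\varrho\|_H^2\le c_V^2\eta^{-1}\|\varrho\|_\nu^2$ and $\eta+c_V^2\beta_b=1+c_V^2\mu_b$. Using (3) once more, we find

$$\|u-u_X^\ell\|_V^2\le\frac{1+c_V^2\mu_b}{\eta^2}\,\|\varrho\|_\nu^2 .$$

Take $X=H$, integrate, and insert (21). Together with (9) this proves the following theorem.

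**Theorem 5.2.** *Assume (1), and set $C=(1+c_V^2\mu_b)\,\eta^{-2}K(\beta_a,\beta_b)$. For every $f\in V'$, every snapshot measure $\omega$ and all $1\le\ell<d$,*

$$\max\Big\{\tau_{\ell+1},\ \sum_{i>\ell}\lambda_i^V\Big\}\le e_H(\ell)\le C\min\{\lambda_{\ell+1}^V,\tau_{\ell+1}\}.$$

*If $\mu_a>0$, one may take $C=(1+c_V^2\mu_b)K(\mu_a,\mu_b)$.*

**Remark 5.3.** The constant can be chosen in terms of $\mu_a$, $\mu_b$ and $c_V$ alone. It is therefore uniform over all conforming finite element discretizations of (2). The number $\tau_{\ell+1}$ estimates the error from both sides, and by (8) it requires only one additional POD mode. Since $\tau_{\ell+1}\le\lambda_{\ell+1}^H\|\psi_{\ell+1}^H\|_V^2$, we also get

$$e_H(\ell)\le C\,\|S_{\ell+1}\|_2\,\lambda_{\ell+1}^H .$$

Remark 4.2 in [6] states a bound with $\|S_\ell\|_2\sum_{i>\ell}\lambda_i^H$. Example 6.2 shows that the larger matrix $S_{\ell+1}$ is needed. ◊

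### 5.3. Large POD ranks

Now let $d=\infty$. This is the case if $\omega$ has infinite support and $f$ has non-zero components in infinitely many eigenspaces of the elliptic operator. Indeed, for distinct eigenvalues $t_i$ the coefficient functions $1/(t_i+\mu)$ are then linearly independent in $L^2(\omega)$.

**Theorem 5.4.** *Assume (1) and $d=\infty$. For fixed $f$ and $\omega$, as $\ell\to\infty$,*

$$\frac{e_H(\ell)}{\lambda_{\ell+1}^V}\to1,\qquad\frac{e_V(\ell)}{\lambda_{\ell+1}^V}\to1,\qquad\frac{\tau_{\ell+1}}{\lambda_{\ell+1}^V}\to1,\qquad\frac{\lambda_{\ell+1}^V}{\lambda_\ell^V}\to0 .$$

**Proof.** Let $Z$ be the closure in $V$ of the range of $\mathcal C$. For $X\in\{H,V\}$, the expansion (5) shows that $\bigcup_jW_X^j$ is dense in $Z$ and that $u(\mu)\in Z$ for $\omega$-almost every $\mu$. Set

$$\varepsilon_j^X=\sup\big\{\|z\|_H^2:\ z\in Z,\ \|z\|_\nu=1,\ z\perp W_X^j\text{ in }V_\nu\big\}>0 .$$

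Any sequence $z_j$ chosen from these sets tends weakly to zero in $V$. Since the embedding is compact, $\varepsilon_j^X\to0$.

*Step 1: a diagonal shift.* Form the admissible triple (17) for the pair $(V_\nu,H)$, so that the spectrum of $M$ lies in $[\beta_a,\beta_b]$. Fix $j$ with $\theta:=(\varepsilon_j^H)^{-1/2}>1$, and let $j<k\le N$. Denote by $\Pi$ the orthogonal projection of $\mathbb R^N$ onto the coordinates $j+1,\dots,N$.

For $y\in\mathbb R^N$ put $z=\sum_iy_i\psi_i^H$, and let $w$ be the $V_\nu$-orthogonal projection of $z$ onto $W_H^j$. Then

$$y^TSy\ge\|z-w\|_\nu^2\ge\theta^2\|z-w\|_H^2\ge\theta^2|\Pi y|^2 .$$

Hence $\tilde S=S-\theta\Pi$ satisfies $(1-\theta^{-1})S\le\tilde S\le S$. With $\tilde M=M+\theta\Pi$, the triple $(\tilde S,\tilde M,\Sigma)$ is admissible by Lemma 4.1(d).

Schur complements are monotone by (10), and inversion reverses the order. Proposition 4.3 for the shifted triple therefore implies

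$$\operatorname{tr}G^{(k)}\cdot\operatorname{tr}G_k^{-1}\le\frac1{1-\theta^{-1}}\,\frac{|x|^2\,|\tilde Mx|^2}{(x^T\tilde Mx)^2}, \tag{23}$$

where $x$ is defined by (15) with $\tilde M$ in place of $M$.

*Step 2: estimate of $x$.* Write $x=e_k-y$, where $y_i=0$ for $i\ge k$. From $y^T\tilde Mx=0$ we get $y^T\tilde My=y^TMe_k$. With $\gamma_k^2=\sum_{i\le j}M_{ik}^2$ this gives

$$\beta_a|y|^2+\theta|\Pi y|^2\le\gamma_k|y|+\beta_b|\Pi y| .$$

By Young's inequality,

$$|x|^2=1+|y|^2\le1+\frac{\gamma_k^2}{\beta_a^2}+\frac{\beta_b^2}{2\beta_a\theta}. \tag{24}$$

Here $\gamma_k\to0$ as $k\to\infty$, because $M_{ik}$ is the $k$-th Fourier coefficient of the fixed function $(\mu-\nu)v_i^H$.

Furthermore, $(\tilde Mx)_k=x^T\tilde Mx\ge\theta$, and $(\tilde Mx)_i=(Mx)_i$ for $i>k$. Thus

$$\frac{|\tilde Mx|^2}{(x^T\tilde Mx)^2}\le1+\frac{\beta_b^2|x|^2}{\theta^2}. \tag{25}$$

The bounds obtained from (24) and (25) do not depend on $N$. In (23) let first $N\to\infty$, then $k\to\infty$, and finally $j\to\infty$, so that $\theta\to\infty$. Using (18) and (19) for the pair $(V_\nu,H)$, and then (3), we arrive at

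$$\mathfrak J_{V_\nu}(W_H^\ell)\le(1+o(1))\min\{\lambda_{\ell+1}^V,\tau_{\ell+1}\}. \tag{26}$$

*Step 3: the Galerkin errors.* In the splitting of Section 5.2 we have $\|\varrho\|_H^2\le\varepsilon_\ell^X\|\varrho\|_\nu^2$ for $\omega$-almost every $\mu$. It follows from (22) and (3) that

$$\|\vartheta\|_V^2\le\eta^{-1}\beta_b\,\varepsilon_\ell^X\|\varrho\|_\nu^2,\qquad \|\varrho\|_V^2\le\big(1+|\nu|\varepsilon_\ell^X\big)\|\varrho\|_\nu^2 .$$

Therefore

$$e_X(\ell)\le(1+o(1))\,\mathfrak J_{V_\nu}(W_X^\ell). \tag{27}$$

For $X=H$, the estimates (9), (26) and (27) give the first and the third limit. They also give $\sum_{i>\ell}\lambda_i^V\le(1+o(1))\lambda_{\ell+1}^V$, which implies the fourth. The second limit follows from (9) and (27), since $\mathfrak J_{V_\nu}(W_V^\ell)\le\sum_{i>\ell}\lambda_i^V$. ∎

**Remark 5.5.** The experimental order of decay in [4] and [6, Section 6.1] is an average of the numbers $Q(\ell)=\ln\big(e_X(\ell)/e_X(\ell+1)\big)$. Under the hypotheses of Theorem 5.4, with the errors measured in $V$, both bases satisfy

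$$Q(\ell)=\ln\frac{\lambda_{\ell+1}^V}{\lambda_{\ell+2}^V}+o(1)\longrightarrow\infty .$$

So $Q(\ell)$ does recover the local decay rate of the eigenvalues. However, an exponential law $\lambda_i^V=\lambda_1^Ve^{-\alpha(i-1)}$ cannot hold for all $i$. ◊

## 6. Examples

In this section $H=L^2(\Omega)$ and $V=H_0^1(\Omega)$ for an interval $\Omega$, with $\|\varphi\|_V=\|\varphi'\|_H$. Problem (2) is then $-u''+\mu u=f$ with homogeneous Dirichlet conditions.

### 6.1. Sharpness of the constant

**Proposition 6.1.** *Let $0<\mu_a<\mu_b$, $\ell\ge1$ and $\varepsilon>0$. There exist an interval $\Omega$, a smooth load $f$ and a measure $\omega$ with $\ell+1$ atoms in $\mathcal I$ such that $d=\ell+1$ and*

$$\mathfrak J_V(W_H^\ell)\ge\big(K(\mu_a,\mu_b)-\varepsilon\big)\min_{\dim W=\ell}\mathfrak J_V(W).$$

**Proof.** Let $k=\ell+1$ and fix nodes $\mu_a=\mu_1<\dots<\mu_k=\mu_b$. For $n\ge2$ take $\Omega=(0,n\pi)$ and the Dirichlet eigenvalues

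$$t_1=n^{-2},\qquad t_i=\frac{(n^2+i-2)^2}{n^2}\quad\text{for }2\le i\le k,$$

with $H$-orthonormal eigenfunctions $\phi_i$. Set $T=\operatorname{diag}(t_i)$ and $L=\operatorname{diag}(\mu_j)$. Fix $q\in\mathbb R^k$ with positive entries, and define

$$Y_{ij}=\frac{p_iq_j}{t_i+\mu_j},\qquad p_1=n^{-1/2},\quad p_2=t_2,\quad p_i=1\ \text{ for }i\ge3 .$$

This Cauchy matrix is invertible. From $TY+YL=pq^T$ we see that $TY^{-T}+Y^{-T}L$ has rank one. Hence

$$(Y^{-T})_{ij}=\frac{f_ig_j}{t_i+\mu_j}$$

with non-zero numbers $f_i$ and $g_j$. Choose $f=\sum_if_i\phi_i$ and $\omega=\sum_jg_j^2\delta_{\mu_j}$. Then $Y^{-T}$ represents $\mathcal C$ with respect to an orthonormal basis of $L^2(\omega)$ and the $\phi_i$. In particular $d=k$.

The forms $\|\mathcal C\varphi\|_H^2$ and $\|\mathcal C\varphi\|_V^2$ have the matrices $(Y^TY)^{-1}$ and $F^{-1}$, where $F=Y^TT^{-1}Y$. Thus $v_k^H$ corresponds to a unit eigenvector $v$ for the largest eigenvalue of $Y^TY$. By (6) and (7),

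$$\min_{\dim W=\ell}\mathfrak J_V(W)=\lambda_k^V=\frac1{\|F\|_2},\qquad \mathfrak J_V(W_H^\ell)=\tau_k=\frac1{(G_k^{-1})_{kk}}=\frac1{v^TFv}.$$

As $n\to\infty$, we have $Y^TY\to qq^T$ and $F/n\to\tilde q\tilde q^T$ with $\tilde q=L^{-1}q$. The quotient of the two errors therefore tends to

$$\frac{|q|^2\,|\tilde q|^2}{(q^T\tilde q)^2}.$$

This expression equals $K(\mu_a,\mu_b)$ at $q=(\sqrt{\mu_a},0,\dots,0,\sqrt{\mu_b})^T$. It remains to choose a positive $q$ close to this vector and then $n$ large. ∎

The proposition uses the freedom to choose both the operator and the weights. We have not determined the best constant in (20) for a prescribed measure or a prescribed $c_V$, nor the best constant in Theorem 5.2.

### 6.2. Two counterexamples

Let $\Omega=(0,\pi)$, $\mathcal I=[1,2]$ and $\ell=1$, and let $\omega$ be the Lebesgue measure. Denote by $\phi_n$ the $H$-normalized function $\sin nx$, so that $\|\phi_n\|_V=n$. We use

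$$g(\mu)=\frac1{1+\mu},\qquad g_n(\mu)=\frac{n^2}{n^2+\mu},\qquad\epsilon=n^{-3/4}.$$

The symbol $\asymp$ means that the quotient of the two sides stays between positive constants as $n\to\infty$.

**Example 6.2.** For $f=\phi_1+\epsilon n^2\phi_n$ the solution is $u=g\phi_1+\epsilon g_n\phi_n$. The POD eigenvalues in $H$ are those of the Gram matrix of $(g,\epsilon g_n)$ in $L^2(\mathcal I)$. The POD eigenvalues in $V$ are those of the Gram matrix of $(g,\epsilon ng_n)$.

Now $g_n\to1$ uniformly, and $g$ and $1$ are neither parallel nor orthogonal. Hence $\lambda_2^H\asymp\epsilon^2$ and $\lambda_2^V\asymp1$, and the angle in $H$ between $W_H^1$ and $\phi_1$ is of exact order $\epsilon$. Consequently,

$$\|S_1\|_2\,\lambda_2^H\asymp\epsilon^4n^2=n^{-1},\qquad \lambda_2^H\,\|\psi_2^H\|_V^2\asymp\epsilon^2n^2=n^{1/2}.$$

Since $e_H(1)\ge\lambda_2^V\asymp1$, the first relation excludes any bound $e_H(\ell)\le c\,\|S_\ell\|_2\sum_{i>\ell}\lambda_i^H$ with $c$ depending only on $\mathcal I$ and $c_V$.

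By (5), the quantity in the second relation is the mean square $V$-error of the $H$-orthogonal projection onto $W_H^1$. That projection is therefore not quasi-optimal in $V$, although the space $W_H^1$ and the Galerkin solution are. ◊

**Example 6.3.** Choose $\bar\mu_n\in\mathcal I$ such that $(\mu-\bar\mu_n)g_n$ is orthogonal to $g$ in $L^2(\mathcal I)$. The affine load $f(\mu)=\phi_1+\epsilon n^2(\mu-\bar\mu_n)\phi_n$ produces the solution

$$u=g\phi_1+\epsilon(\mu-\bar\mu_n)g_n\phi_n .$$

For large $n$ we have $W_H^1=\operatorname{span}\{\phi_1\}$, and so $\mathfrak J_V(W_H^1)\asymp n^{1/2}$. On the other hand, $\mathfrak J_V(\operatorname{span}\{\phi_n\})=\|g\|_{L^2(\mathcal I)}^2$ is independent of $n$. Thus no constant bounds the loss. For this load the right-hand side of the Sylvester equation has rank two, so the rank-one hypothesis of Section 4 cannot be dropped. ◊
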